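# Approximating the Split Ratios of Two-Phase Routing in $m^{3/2+o(1)}\mathrm{poly}(1/\epsilon)$ Time under Symmetric Traffic Bounds or Link Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two-phase routing serves every traffic matrix of the hose model by sending traffic through intermediate nodes in fixed proportions. Kodialam, Lakshman, Orlin and Sengupta compute proportions with throughput within a factor $1+\epsilon$ of the maximum in time $O(nm\epsilon^{-2}(m+n\log n)\log m)$, on a directed network with $n$ nodes and $m$ links. Later multicommodity flow methods still need time of order $mn$. We give a randomized algorithm that takes time $m^{3/2+o(1)}\epsilon^{-O(1)}$ for polynomially bounded integer data, provided that each node has equal ingress and egress bounds or that link capacities are symmetric. Asymmetry by a factor $\rho$ costs a factor $\rho^{O(1)}$. The algorithm returns the split ratios and their throughput. It does not list the paths, whose number can be nearly quadratic. Without any symmetry assumption, an $O(m^{2-\gamma})$-time approximation with $\gamma>0$ would refute the Hitting Set Conjecture.**

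***Index Terms*—Approximation scheme, hose model, multicommodity flow, random sampling, two-phase routing.**

## I. Introduction

A network operator often knows how much traffic can enter and leave at each node, but not where that traffic will go. Two-phase routing covers all possibilities with one static configuration. Every node spreads its traffic over intermediate nodes according to fixed *split ratios*, and those nodes forward it to its destinations.

Kodialam, Lakshman, Orlin and Sengupta [1] showed that the choice of ratios strongly affects throughput. Their Theorems 1 and 2 give a $(1+\epsilon)$-approximation in time $O(nm\epsilon^{-2}(m+n\log n)\log m)$. General multicommodity flow algorithms have since become much faster [2], [3]. Yet even when the ratios are given, the best published bound we know of for approximating the throughput of a directed network is $m^{1+o(1)}n/\epsilon$ [2]. This is quadratic in a sparse network.

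We reduce the problem, including the choice of ratios, to about $\sqrt m$ single-commodity flow computations. The resulting randomized algorithm takes time $m^{3/2+o(1)}\epsilon^{-O(1)}$ for polynomially bounded integer data. It applies to any directed network in which ingress and egress bounds agree at each node. It also applies to arbitrary traffic bounds when link capacities are symmetric. The ISP instances of [1] have both properties. For fixed $\epsilon$ the bound is polynomially below $mn$ whenever $m\le n^{2-\Omega(1)}$. We also show that, under the Hitting Set Conjecture, some such assumption is needed.

The gain is asymptotic, since the exponent of $1/\epsilon$ is large and we have not optimized it. Also, the algorithm of [1] constructs paths along with the ratios, and ours does not. An explicit list would be too long. In the hypercube with unit capacities and unit traffic bounds, throughput 1 is attainable, but one intermediate node contributes at most $(\log_2 n)/(n-1)$. Every near-optimal routing therefore has $\Omega(n^2/\log n)$ paths. When paths are wanted, one concurrent flow computation [2] obtains them from the ratios, losing another factor $1+\epsilon$.

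Section II states the problem. Section III develops the sampling subroutine, and Section IV gives the algorithm and the theorems. Sections V and VI discuss earlier work and open questions. All proofs are in the Appendix.

### A. Notation

The network $G=(V,E)$ has $n$ nodes, none isolated, and $m$ directed links with capacities $u_e\ge1$. The distance from $s$ to $t$ under link weights $w$ is $d_w(s,t)$. Vector inequalities are entrywise, $\|\cdot\|$ is the $\ell_1$ norm, and $x_+=\max(x,0)$.

We write $C_0$ for a sufficiently large constant. An event holds *with high probability* (w.h.p.) if it fails with probability at most $m^{-C}$, where $C$ can be made any constant. We count arithmetic operations and random choices at unit cost. Data passed to the flow solver are rounded to $O(\log m)$ bits.

## II. Overview of Two-Phase Routing

### A. Linear Programming Formulation

Node $i$ has ingress bound $R_i$ and egress bound $C_i$, and is a *terminal* if $R_i+C_i>0$. To exclude trivial cases, we assume that $R,C\ne0$ and that there are at least two terminals.

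As in [1], split ratios $\alpha\ge0$ are *feasible* if the demands $\alpha_jR_i+\alpha_iC_j$ from $i$ to $j$ can be routed simultaneously within the capacities. Their throughput is $\|\alpha\|$, and $\lambda^*$ denotes the maximum throughput. By linear programming duality, $\alpha$ is feasible exactly when

$$\sum_k\alpha_k\sum_i\big(R_i\,d_w(i,k)+C_i\,d_w(k,i)\big)\le\langle w,u\rangle\quad\text{for all }w\ge0. \tag{1}$$

### B. Reversible Instances

For an integer $\rho\ge1$, call an instance *$\rho$-reversible* if it has an optimal $\alpha^*$ such that $\alpha^*/\rho$ is feasible after $R$ and $C$ are interchanged. Each of the following conditions is sufficient.

- $R\le\rho C$ and $C\le\rho R$. The same paths can be used.
- Every link $(i,j)$ has an opposite link, and $u_{ij}\le\rho u_{ji}$. The reversed paths can be used.

In particular, $\rho=1$ if $R=C$ or if link capacities are symmetric.

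## III. Routing a Product Demand by Sampling

Once the ratios are fixed, the demand of each phase is a multiple of a product of two distributions. Subroutine PRODUCT handles one such demand. It receives a network, distributions $p$ and $q$ on $V$, capacities $0<\mu_e\le1$, costs $c_e>0$, and an accuracy $\delta\le1/20$, where $1/\delta$ is an integer of size $m^{O(1)}$.

The *sources* and *sinks* are the supports of $p$ and $q$. A *partial routing* sends $X_{st}\le p_sq_t$ from $s$ to $t$. Its *source deficits* are $p_s-\sum_tX_{st}$, and its *sink deficits* are $q_t-\sum_sX_{st}$. We charge 1 for each dropped unit of demand, so the least cost under weights $w$, ignoring capacities, is

$$\Phi_q(w)=\sum_{s,t}p_sq_t\min\{1,d_w(s,t)\}.$$

PRODUCT estimates the loads and deficits of a cheap partial routing that exceeds $\mu$ by a factor of at most $(\delta^{-1}\log m)^{O(1)}$. Lemma 5 states the guarantee.

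The idea is as follows. If a link carries more than about $1/\sqrt m$ of one source's traffic, a sample of about $\sqrt m$ sinks reveals this. All other contributions are small enough to be measured from about $\sqrt m$ sources, even on a link of capacity $1/m$. The difficulty is to make the two samples agree on one cheap routing. We let each sink choose about $\sqrt m$ *exits*, nodes at which the second sample takes over from the first. The number of rounds needed to learn good exits does not depend on the lengths of the paths.

We first delete the links with $\mu_e<\delta/m$ and give them the price $y_e=1$. We also delete the remaining links with $c_e>1$ and give them the price $y_e=0$. The parameters are

$$\tau=\frac1{\lceil\sqrt m\rceil},\quad \Lambda=\Big\lceil\frac{C_0\ln m}{\delta}\Big\rceil,\quad N=\frac{\Lambda}{\delta\tau},\quad J=\frac1{\delta^2\tau},\quad H=\Big\lceil\frac{1+\ln n}{\delta^3}\Big\rceil,\quad I=\Big\lceil\log_2\frac{4m^2}{\delta}\Big\rceil.$$

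We also use integers $K_1=\Theta(H\delta^{-1}\log^2m)$ and $K_2=\Theta(K_1\delta^{-1}\log^2m)$, with sufficiently large constants, and $K=(I+4)K_2/\delta$.

### A. Passes and Replays

For a *scale* $\kappa\ge1$, the price of link $e$ at load $x$ is

$$\pi_e(x)=\frac{2^{\min\{I,\lfloor x/(\kappa\mu_e)\rfloor\}}}{\kappa m}.$$

A *job* is a single-commodity minimum-cost flow problem with nonnegative costs, containing one uncapacitated *tolled* copy of each link. In *state* $L\ge0$, flow $f_e$ on that copy pays the additional toll $N\int_{L_e}^{L_e+f_e/N}\pi_e(x)\,dx$. This convex cost is represented by at most $I+1$ parallel links. The *value* of a job is its optimal cost, tolls included.

A *pass* starts from $L=0$ and draws $N$ independent jobs from one distribution. It solves each in the current state and adds $f/N$ to $L$, where $f$ is the tolled flow. Its *final prices* are the values $\pi_e(L_e)$ at the end.

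We store the $N$ states in which the jobs were solved. A *replay* solves a fresh job in a uniformly random stored state and leaves the stored states unchanged.

### B. Prepaid Capacities

Consider an acyclic flow in which each source $s$ drops part of its supply $p_s$ and sends the rest. It defines a random *walk* from $s$. The walk is dropped with probability equal to the dropped fraction of $p_s$. Otherwise, at each node, it follows a link or stops, with probability proportional to the flow that does so. For $s\sim p$, the probability of using a link equals the flow on that link.

Now let the flow itself be random, with mean at most $K_0\mu$ for some $K_0\ge1$. Let $g^s_e$ be the probability, over flow and walk, that the walk from $s$ uses $e$. Put $\gamma_e=K_0\mu_e/(\delta\tau)$.

Sample $N$ flows. In each, let every node make its random choice once, and independently mark each source as dropped with the appropriate probability. This gives $N$ forests, in which the path of each source has the law of its walk. A forest is *crowded* at $e$ if the undropped sources using $e$ have $p$-mass above $\gamma_e$. Let $\hat g^s_e$ be the fraction of forests that are not crowded at $e$ and in which $s$ is undropped and uses $e$. The *prepaid capacity* of $s$ on $e$ is

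$$h^s_e=\begin{cases}(1+4\delta)\hat g^s_e&\text{if }\gamma_e<1\text{ and }\hat g^s_e\ge\gamma_e/2,\\0&\text{otherwise.}\end{cases}$$

We store the forests and compute $h^s$ only on request.

### C. Learning the Exits

PRODUCT performs rounds $r=1,\dots,H$. Round $r$ consists of a sink pass, with final prices $y_r$, and a source pass, with final prices $z_r$. For a sink $t$ put

$$D_r(x)=\min\{1,\ d_{c+z_1+\dots+z_{r-1}}(x,t)\}.$$

For a list $M$ of nodes, the job $(r,t,M)$ has supplies $p$. Supply is either dropped at its source, at unit cost 1, or sent over tolled links of cost $c$ to an entry of $M$. Each entry $x$, called an *exit*, absorbs at most $\tau$ at unit cost $D_r(x)$. In the solution, let $\mathrm{cost}(s)$ be the expected cost of the walk from $s$, including its exit or drop cost and excluding tolls. Optimality gives $\mathrm{cost}(s)\le1$.

*Sink pass.* This pass has scale $H/\delta$. To draw a job, pick $t\sim q$ and set counters $\mathrm{fl}(x)=0$. Then repeat the following for $r'=1,\dots,r$.

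1) Form the distribution $\omega_{r'}(x)\propto\exp(\delta^2\mathrm{fl}(x)-D_{r'}(x))$ on $V$.

2) Choose $|M|$ uniformly from $\{0,\dots,J-1\}$, and draw the entries of $M$ independently from $\omega_{r'}$. If $r'=r$, return the job $(r,t,M)$.

3) Solve $(r',t,M)$ in a uniformly random stored state of sink pass $r'$. Let $P$ be the link prices after its flow is added, and define
$$A(x)=\{s:\ d_{c+2P}(s,x)+D_{r'}(x)\le\mathrm{cost}(s)-\delta\}.$$

4) Draw $1/\tau$ independent sources from $p$. *Flag* every $x$ for which $A(x)$ contains a drawn source, and add 1 to its counter.

Step 4 needs one shortest path computation, from a new node joined to each drawn $s$ by a link of length $1-\mathrm{cost}(s)$.

*Source pass.* Build prepaid capacities $h^s$ from replays of sink pass $r$, with $K_0=K_1$. Then run a pass of scale $K_1/\delta$. A job picks $s\sim p$. Each sink $t$ demands $q_t$, which is delivered from $s$ or dropped at unit cost 1. Each link has a tolled copy and an untolled copy of capacity $h^s_e$, both of cost $c_e$.

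After the last round, set $y=\sum_r(4y_r+z_r)$ on the undeleted links.

### D. Estimating Loads and Deficits

Let $\mathcal S$ be the random flow obtained by replaying the source pass of a uniformly random round. In the reversed network, $\mathcal S$ has supplies $q$. Apply Section III-B to it with $K_0=K_2$, obtaining prepaid capacities $h^t$ for the sinks. Let $\hat\theta_t$ be $\delta$ plus the fraction of forests in which $t$ is dropped, and put $b_t=q_t(\hat\theta_t+\delta)$. This ends the *preparation*.

The *draw* is one more pass, of scale $K_2/\delta$. A job picks $t\sim q$ and has supplies $p$. It may drop a total of at most $\hat\theta_t$ at the sources, free of charge, and must send the rest to $t$. Each link has a tolled copy of cost $c_e$ and a free copy of capacity $h^t_e$.

If the average toll in this pass exceeds 2, we discard its flows, so that $L=0$ and all supply is dropped. Let $a$ be the average of the $N$ vectors of dropped supply. Let $\ell$ be the final state $L$ plus the random estimate of $\sum_tq_th^t$ given by Lemma 2(c). PRODUCT returns $(y,b,\ell,a)$.

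## IV. Fast Algorithm for the Split Ratios

Let $\xi=1/\lceil100\rho/\epsilon\rceil$ and $\zeta=\xi^2/2$, and let $\delta$ be a sufficiently small constant multiple of $\zeta^2$. Put

$$K'=2K+4(1+\rho),\qquad\eta=\delta/K',\qquad T=\lceil C_0\eta^{-2}\ln m\rceil.$$

Procedure TEST($\lambda$) examines a guess $\lambda$ of the throughput. It describes each phase by a network, a distribution $p$ and a volume $v$. Phase 1 uses $G$, $p=R/\|R\|$ and $v=\lambda\|R\|$. Phase 2 uses the reverse of $G$, $p=C/\|C\|$ and $v=\lambda\|C\|$. The intermediate nodes are thus the sinks in both phases.

Start with $w_e=1/(mu_e)$ and with $q$ uniform, and repeat the following $T$ times.

1) For each phase, call PRODUCT with $p$, $q$, $\mu_e=\min\{1,u_e/v\}$ and $c=\zeta vw$, obtaining $(y,b,\ell,a)$.

2) For each phase, compute a *repair flow* $\sigma$. This is a single-commodity flow of least $c$-cost with supplies $a$, demands $\|a\|p$ and capacities $2(1+\rho)u/v$. Reject if there is none.

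3) Summing over the two phases, set $F=\sum v(\ell+\sigma)$ and $B=\sum b$.

4) For each phase, draw $s\sim p$ and compute $\min\{1,d_{c+y}(s,k)\}$ for all $k$. Let $\mathrm{loss}_k$ be the average of the two values.

5) Multiply $w_e$ by $\exp(\eta F_e/(K'u_e))$ and $q_k$ by $\exp(-\eta\,\mathrm{loss}_k)$. Rescale so that $\langle w,u\rangle=\|q\|=1$.

A bar denotes an average over the $T$ iterations. TEST accepts if $\bar F\le(1+\xi)u$ and $\|\bar B\|\le\xi^2$. It then *keeps* the nodes with $\bar B_k\le\xi\bar q_k$. It returns $\alpha_k=\lambda\bar q_k/(1+30\rho\xi)$ for these nodes and $\alpha_k=0$ for the others.

> **Algorithm SPLIT-RATIOS**
>
> If $\rho/\epsilon>m$, run the algorithm of [1] and stop.
> If the terminals are not all in one strongly connected component, output $0$ and stop.
> Set $\lambda\leftarrow1/(\|R\|+\|C\|)$.
> While TEST($\lambda$) accepts, record its $\alpha$ and set $\lambda\leftarrow(1+\xi)\lambda$.
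> Output the last recorded $\alpha$.

*Theorem 1:* Let the instance be $\rho$-reversible, with integer data bounded by $m^{O(1)}$, and let $0<\epsilon<1$. Given $\rho$ and $\epsilon$, Algorithm SPLIT-RATIOS w.h.p. outputs feasible split ratios of throughput at least $\lambda^*/(1+\epsilon)$.

*Theorem 2:* Under the same assumptions, the algorithm w.h.p. solves $\sqrt m\,(\rho\epsilon^{-1}\log m)^{O(1)}$ minimum-cost flow problems with $O(m\log m)$ links each, and performs $m^{3/2}(\rho\epsilon^{-1}\log m)^{O(1)}$ other operations. Its running time is then

$$m^{3/2+o(1)}(\rho/\epsilon)^{O(1)}.$$

The last theorem explains why we assume reversibility.

*Theorem 3:* Assume the Hitting Set Conjecture for randomized algorithms. For no $\gamma>0$ can an $O(m^{2-\gamma})$-time algorithm decide whether $\lambda^*>0$ on all instances, even with unit link capacities.

Appendix A proves Theorems 1 and 2, and Appendix B proves Theorem 3.

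## V. Related Work

Routing through a random intermediate node is due to Valiant [4]. Its use for hose traffic was proposed in [5] and [6]. The formulation in Section II-A is that of [1], whose algorithm adapts the method of Garg and Könemann [7].

The closest running times come from general multicommodity flow. Mądry [8] brought shortest-path methods down to about $mn$ time. For $k$ commodities, Sherman [9] obtained $\tilde O(mk/\epsilon)$ in undirected networks, and Chen, Graur and Sidford [2] obtained $m^{1+o(1)}k/\epsilon$ in directed ones. Kolmogorov [3] handles mixed packing and covering constraints over $k$ blocks with $\tilde O(k/\epsilon^2)$ block optimizations at constant width. Our problem has $\Theta(n)$ commodities or blocks, so none of these bounds is below $mn$. Haeupler *et al.* [10] avoid the product $mk$ in undirected networks, but with a constant approximation factor in place of $1+\epsilon$.

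Several of our tools are borrowed. Exponential link prices come from online routing [11]. Turning a cheap but congested routing into a nearly feasible one is the standard use of multiplicative weights [7], [12], also made in [10]. Geisberger, Sanders and Schultes [13] divide a path between a forward and a backward sample when estimating betweenness. The reweighting of exits follows Clarkson [14] and Brönnimann and Goodrich [15]. Random forests of the kind in Section III-B are used for confluent flows in [16], and medians are estimated from sampled distances in [17]. The repair step is a form of Valiant's idea.

To our knowledge, the new elements are the prepaid capacities, which couple the two samples without a common system of shortest paths, and the use of learned exits to bound the number of rounds.

## VI. Conclusion

For reversible instances with polynomially bounded data, near-optimal split ratios can be found from about $\sqrt m$ flow computations, even when almost linearly many intermediate nodes are needed. It remains open whether the exponent $3/2$ can be lowered, whether randomness can be avoided, and whether a compact description of the paths can be produced in the same time.

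## Appendix

### A. Proofs of Theorems 1 and 2

Besides the Chernoff, Hoeffding and Azuma inequalities, we use two published results.

- *Minimum-cost flow* [18, Theorem 1.1]. With polynomially bounded integer demands, capacities and costs, an exact minimum-cost flow on $m$ links can be computed deterministically in time $m^{1+o(1)}$.
- *Exponential weights* [19, Theorem 2.2]. For any $T$ gain or loss vectors in $[0,1]^d$, exponential weighting at rate $\eta$ has average regret at most $\eta+(\ln d)/(\eta T)$ against every fixed distribution.

Lemmas 1–5 concern PRODUCT, where $\delta/m\le\mu_e\le1$ after the deletions. The parameters satisfy

$$\gamma_e\ge\tau,\qquad\delta^2N\tau\ge C_0\ln m,\qquad\tau\le\delta N\mu_e. \tag{2}$$

*Lemma 1:* Let a pass of scale $\kappa$ have final state $L$, final prices $z$ and average toll $\Psi$.

(a) The value of each of its jobs is at most the cost of any solution of that job when the tolls are replaced by the fixed unit prices $z$.

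(b) $\langle z,\mu\rangle\le(\Psi+1)/\kappa$. If $\Psi\le4$, then $L\le(I+1)\kappa\mu$.

(c) Suppose every job has a solution of cost at most 1 that uses no tolled link. Then $\Psi\le1$. W.h.p., the mean tolled flow of a replay is at most $O(\kappa\log^2m)\mu$, and its mean value is at most $\delta$ plus the average value in the pass.

*Proof:* (a) An optimal flow $f$ also minimizes the linear cost obtained by replacing the toll with a suitable subgradient $z'$ at $f$. By convexity, the toll of $f$ is at most $\langle z',f\rangle$. States only increase, so $z'\le z$.

(b) The tolls telescope to $\Psi=\sum_e\int_0^{L_e}\pi_e$. Summing a geometric series shows that the integral for $e$ is at least $\kappa\mu_ez_e-\mu_e/m$, which gives the first claim. If $L_e>(I+1)\kappa\mu_e$, this integral exceeds $2^I\mu_e/m\ge4$.

(c) Every value is at most 1, so $\Psi\le1$. The claim on values is Azuma's inequality.

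Fix $e$ and put $Y=(I+1)\kappa\mu_e$. Let $Y_j$ be the increase of $L_e$ in job $j$, and let $Y_j'$ be its mean given the earlier jobs. By (b), $\sum_jY_j\le Y$ always. The mean flow of a replay on $e$ is $\sum_jY_j'$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp(\sum_j(Y_j'/2-Y_j)/Y)$ has mean at most 1. Markov's inequality gives $\sum_jY_j'=O(Y\log m)$ w.h.p. ∎

In particular, w.h.p. the replays of each sink pass have mean flow at most $K_1\mu$, as Section III-B requires.

*Lemma 2:* In the setting of Section III-B, put $\mathrm{rem}^s=(g^s-h^s)_+$. W.h.p. the forests have the following properties.

(a) For all $s$ and $e$, either $g^s_e\le h^s_e\le(1+10\delta)g^s_e$, or $h^s_e=0$ and $g^s_e\le\gamma_e$.

(b) For independent $s_1,\dots,s_N\sim p$, w.h.p. $\frac1N\sum_j\mathrm{rem}^{s_j}\le3K_0\mu$, and all $h^{s_j}$ can be listed in total time $O(N(N+\Lambda m))$. This remains true if one $s_j$ is fixed arbitrarily.

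(c) In time $O(m(N+\log m))$ one can draw a random vector that lies between $0$ and $3K_0\mu$ and has mean $\sum_sp_sh^s$.

*Proof:* (a) Links with $\gamma_e\ge1$ satisfy the second alternative. Call the other links *narrow*, and fix one of them and a source. By Markov's inequality, a forest is crowded with probability at most $\delta\tau\le\delta\gamma$. So $\hat g$ has mean in $[g-\delta\gamma,g]$. By (2) and the Chernoff bound, w.h.p.

$$|\hat g-g|\le2\delta\max\{g,\gamma\}.$$

If $\hat g<\gamma/2$, this forces $g\le\gamma$. Otherwise $\max\{g,\gamma\}\le2\hat g$, so $|\hat g-g|\le4\delta\hat g$. Then $g\le h\le\frac{1+4\delta}{1-4\delta}g\le(1+10\delta)g$.

For (b) and (c), put $\hat g_e=\sum_sp_s\hat g^s_e$. This is an average of $N$ independent terms in $[0,\gamma_e]$, with mean at most $K_0\mu_e$. Since $NK_0\mu_e/\gamma_e=\Lambda$, w.h.p. $\hat g_e\le2K_0\mu_e$.

(b) By (a), $\mathrm{rem}^s_e\le\gamma_e$, and its mean over $s\sim p$ is at most $K_0\mu_e$. The same Chernoff bound applies, and one fixed term adds at most $\gamma_e/N\le K_0\mu_e$.

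In each forest, give every node a pointer to the next narrow, uncrowded link on its path. Listing $h^s$ then takes time $O(m+N+N\sum_{e\text{ narrow}}\hat g^s_e)$, which is always $O(mN)$. Narrow links have $K_0\mu_e<\delta\tau$, so the mean over $s\sim p$ is $O(N+\Lambda m)$. Another Chernoff bound gives the total time.

(c) For each narrow $e$ with $\hat g_e>0$, pick one of the pairs (forest, $s$) counted in $\hat g_e$, with probability proportional to $p_s$. Output $(1+4\delta)\hat g_e$ if $\hat g^s_e\ge\gamma_e/2$, and output 0 in all other cases. Source $s$ is picked with probability $p_s\hat g^s_e/\hat g_e$, so the mean is correct. The output is at most $3K_0\mu_e$.

The nodes whose forest path contains $e$ form an interval in preorder. Hence the pick takes time $O(N+\log m)$ with prefix sums, and $\hat g^s_e$ is found by $N$ interval tests. ∎

The next lemma shows that the exits lie on cheap routes, and that on average the source passes add little to the distance from the exits to their sink.

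*Lemma 3:* Fix the outcome of all $H$ rounds, and put $\Delta_r=D_{r+1}-D_r$. With fresh randomness, pick $t\sim q$ and perform Steps 1–4 of Section III-C for all $H$ rounds, without returning in Step 2. Then

$$\frac1H\sum_r\mathbb E\sum_sp_s\mathrm{cost}_r(s)\le\Phi_q(c+y)+11\delta,\qquad\frac1H\sum_r\mathbb E\langle\omega_r,\Delta_r\rangle\le6\delta^3.$$

*Proof:* Fix $t$. In one round, let $\nu(x)=\min\{\tau,p(A(x))\}$. Given the solved job, $x$ is flagged with probability $\varphi(x)=1-(1-p(A(x)))^{1/\tau}$. Thus

$$\tau\varphi(x)\le\nu(x)\le2\tau\varphi(x). \tag{3}$$

*Flagged nodes have small weight.* Fix the earlier rounds and the state, and let $\mathrm{val}(M)\in[0,1]$ be the value of the job. Suppose $x$ is appended to $M$. Withdraw a mass $\nu(x)$ of supply belonging to $A(x)$, in proportion to the walks of its sources. Send it to the new exit along shortest $(c+2P)$-paths.

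The withdrawal does not raise tolls. The new flow raises each load by at most $\tau/N\le\mu_e$, so it pays unit tolls of at most $2P$. By the definition of $A(x)$,

$$\mathrm{val}(M)-\mathrm{val}(M+x)\ge\delta\nu(x)\ge\delta\tau\varphi(x).$$

For $x\sim\omega_r$, the expectation of the left side telescopes over the $J$ possible sizes of $M$. It is therefore at most $1/J=\delta^2\tau$. So the flagged set $S_r$ satisfies $\mathbb E\,\omega_r(S_r)\le\delta$.

*No node is flagged often.* Let $Z_r$ be the normalizing sum of $\omega_r$, and define $Z_{H+1}$ in the same way. Since $0\le\Delta_r\le1$,

$$Z_{r+1}/Z_r\le1+2\delta^2\omega_r(S_r)-\tfrac12\langle\omega_r,\Delta_r\rangle.$$

Also $Z_1\le n$, and $\ln Z_{H+1}\ge\delta^2\mathrm{fl}(x)-1$ for the final counter of any node $x$. Taking logarithms and expectations gives

$$\delta^2\,\mathbb E\,\mathrm{fl}(x)+\tfrac12\sum_r\mathbb E\langle\omega_r,\Delta_r\rangle\le1+\ln n+2\delta^3H\le3\delta^3H.$$

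This proves the second claim, and shows that $\mathbb E\,\mathrm{fl}(x)\le3\delta H$ for every $x$.

*Comparison with a tree.* Take a shortest path tree into $t$ under $c+y$. Move the supplies of the sources at distance less than 1 toward $t$, starting from the leaves. At each node, remove bundles of mass exactly $\tau$ as long as possible, and pass on the rest. The rest at $t$ forms a last bundle. There are at most $1/\tau$ bundles, and each link carries at most $\tau$. The nodes $x_1,x_2,\dots$ at which the bundles are removed do not depend on the round or on the fresh randomness.

Consider round $r$. In bundle $i$, the supply belonging to $A(x_i)$ has mass at most $\nu(x_i)\le2\tau\varphi(x_i)$, and we bound its unit cost by 1. Every other source $s$ in the bundle satisfies

$$\mathrm{cost}_r(s)\le\delta+(c+2P)(\text{tree path from }s\text{ to }x_i)+D_r(x_i).$$

If $2P$ were replaced by $4y_r$, the right side would be at most $\delta+d_{c+y}(s,t)$.

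The replacement matters only on links with $P_e>2y_{r,e}$. On such a link the job itself at least quadrupled the price. It therefore paid for a whole load interval of length at least $\mu_e$ at price $P_e/2$. By (2), its toll on $e$ is at least $N\mu_eP_e/2\ge\tau P_e/(2\delta)$. Its tolls total at most 1, so these links contribute at most $\sum2\tau P_e\le4\delta$.

Sources at distance at least 1 have cost at most 1. Altogether,

$$\sum_sp_s\mathrm{cost}_r(s)\le\sum_sp_s\min\{1,d_{c+y}(s,t)\}+5\delta+2\tau\sum_i\varphi(x_i).$$

Averaged over the rounds, the last term has mean $2\tau\sum_i\mathbb E\,\mathrm{fl}(x_i)/H\le6\delta$. Averaging over $t$ completes the proof. ∎

*Lemma 4:* W.h.p., the flow $\mathcal S$ has mean at most $K_2\mu$, and its mean cost, including drops, is at most $\Phi_q(c+y)+32\delta$.

*Proof:* By Lemma 2(a), the mean untolled flow is at most $(1+10\delta)K_1\mu$. Lemma 1(c) bounds the mean tolled flow. This proves the first claim.

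Fix a round $r$. We construct a solution of the job of source $s$ by averaging over a fresh replay of sink pass $r$, whose sink $t$ has law $q$. Follow the walk from $s$. If it ends at an exit $x$ with $D_{r+1}(x)<1$, continue to $t$ on tolled copies, along a path that attains $D_{r+1}(x)$. Otherwise drop the unit. Put the flow of the walks on the untolled copies as far as possible. At most $\mathrm{rem}^s$ of it remains for the tolled copies.

Let $s_1,\dots,s_N$ be the sources drawn in the pass, and let $\mathrm{ex}(s,x)$ be the probability that the walk from $s$ takes exit $x$. By Lemma 1(a), the average value in the pass is at most

$$\frac1N\sum_j\mathbb E\,\mathrm{cost}_r(s_j)+\mathbb E\sum_{x\in M}\Delta_r(x)\,\frac1N\sum_j\mathrm{ex}(s_j,x)+\Big\langle z_r,\frac1N\sum_j\mathrm{rem}^{s_j}\Big\rangle. \tag{4}$$

The expectations are over the replay, whose law is fixed before the $s_j$ are drawn. By Hoeffding's inequality, the first term is w.h.p. at most $\mathbb E\sum_sp_s\mathrm{cost}_r(s)+\delta$. By Lemmas 1(b) and 2(b), the third is w.h.p. at most $3K_1\cdot2\delta/K_1=6\delta$.

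The second term needs care, because $\Delta_r$ depends on the $s_j$. Call a replay *bad* if some exit has $\frac1N\sum_j\mathrm{ex}(s_j,x)>2\tau$. This notion does not involve $\Delta_r$. Every exit has $\sum_sp_s\mathrm{ex}(s,x)\le\tau$, so a fixed replay is bad with probability at most $Je^{-N\tau/3}$. By Markov's inequality, w.h.p. the $s_j$ are such that the bad replays have total probability at most $\delta$.

A bad replay contributes at most 1. The list $M$ has at most $J$ entries, each drawn from $\omega_r$. Hence the second term is at most

$$\delta+2\tau\,\mathbb E\sum_{x\in M}\Delta_r(x)\le\delta+2\delta^{-2}\,\mathbb E\langle\omega_r,\Delta_r\rangle.$$

A replay of sink pass $r$ has the law of round $r$ in Lemma 3. The average of (4) over $r$ is therefore at most $\Phi_q(c+y)+31\delta$. Passing to replays by Lemma 1(c) adds $\delta$. ∎

*Lemma 5:* W.h.p. the preparation of PRODUCT has the following properties, where $\mathbb E$ is over the draw.

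(a) $\langle y,\mu\rangle\le11\delta$, and every draw has $0\le\ell\le K\mu$ and $0\le a\le p$.

(b) Some partial routing has load at most $\mathbb E\ell$, source deficits $\mathbb Ea$, and sink deficits at most $b$. In particular, $\|\mathbb Ea\|\le\|b\|$.

(c) $\langle c,\mathbb E\ell\rangle+\|b\|\le\Phi_q(c+y)+55\delta$.

*Proof:* Deleted links have $c_e+y_e\ge1$, so restoring them does not change $\Phi_q(c+y)$.

(a) Deleted links contribute at most $\delta$ to $\langle y,\mu\rangle$. By Lemma 1, each $y_r$ and each $z_r$ has inner product at most $2\delta/H$ with $\mu$. The bound on $\ell$ follows from Lemmas 1(b) and 2(c).

(b) Let $g^t$ and $\mathrm{rem}^t$ refer to the reversed flow $\mathcal S$, and let $\theta_t$ be the probability that the walk from $t$ is dropped. W.h.p. $\theta_t\le\hat\theta_t\le\theta_t+2\delta$ for all $t$.

The walk from $t$ ends at $s$ with probability at most $p_s$. Read backward, these walks therefore solve the job of $t$, with tolled flow $\mathrm{rem}^t$. An optimal source job uses no path of cost above 1, so $\langle c,g^t\rangle\le1$.

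Let $t_1,\dots,t_N$ be the sinks of the draw. When the inequality of Lemma 2(b) holds, Lemma 1 gives

$$\langle c,L\rangle+\Psi\le\frac1N\sum_j\langle c,\mathrm{rem}^{t_j}\rangle+3\delta(\Psi+1), \tag{5}$$

and hence $\Psi\le2$. So the flows are discarded with probability at most $\delta$, even conditional on $t_j=t$ for any given $j$ and $t$.

Take the expectation of the average of the $N$ flows, each regarded as a routing to its own sink. It sends at most $p_sq_t$ from $s$ to $t$. Its load is at most $\sum_tq_th^t+\mathbb EL=\mathbb E\ell$, and its source deficits are $\mathbb Ea$. Its deficit at $t$ is at most $q_t(\hat\theta_t+\delta)=b_t$.

(c) Inequality (5) holds w.h.p. over the draw, and the returned state always has $\langle c,L\rangle\le mK$. Therefore $\langle c,\mathbb EL\rangle\le\sum_tq_t\langle c,\mathrm{rem}^t\rangle+10\delta$. By Lemma 2(a), $h^t+\mathrm{rem}^t\le(1+10\delta)g^t$. Thus

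$$\langle c,\mathbb E\ell\rangle+\|b\|\le\sum_tq_t\big(\langle c,g^t\rangle+\theta_t\big)+23\delta.$$

The sum is the mean cost of $\mathcal S$, so Lemma 4 applies. ∎

We turn to TEST($\lambda$) for $0<\lambda\le2\lambda^*$. Let $\alpha^*$ be as in Section II-B, and put $q^*=\alpha^*/\lambda^*$. In the network of each phase, the optimum provides a routing $f^*$ of the demands $p_sq^*_k$ from $s$ to $k$. Reversibility provides a routing $f'$ of the same amounts from $k$ to $s$. We take both on simple paths. Their loads satisfy

$$\sum_{\text{phases}}vf^*\le(\lambda/\lambda^*)u,\qquad vf'\le\rho(\lambda/\lambda^*)u. \tag{6}$$

A repair flow always exists. Scale the paths of $f^*$ from each $s$ by $a_s/p_s$, which delivers $\|a\|q^*$, and continue with $\|a\|f'$.

From now on, $\mathbb E$ is over the two draws of an iteration, given the earlier iterations and the two preparations. Lemma 5(a) gives $F\le K'u$. Apply Azuma's inequality, stopping at the first preparation, if any, that violates Lemma 5. Together with the regret bound, it shows that w.h.p.

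$$\overline{\mathbb EF}\le\bar F+\delta u,\qquad\max_e\frac{\bar F_e}{u_e}\le\overline{\langle w,\mathbb EF\rangle}+3\delta, \tag{7}$$

$$\overline{\textstyle\sum_{\text{phases}}\big(\Phi_q(c+y)-\Phi_{q^*}(c+y)\big)}\le O(\delta). \tag{8}$$

For (8), note that the quantity under the bar is the conditional mean of $2\langle q-q^*,\mathrm{loss}\rangle$ in Step 4.

*Lemma 6:* If $\lambda\le\lambda^*$, then w.h.p. TEST($\lambda$) accepts.

*Proof:* Fix an iteration and a phase. Let $\chi_s$ be the mean $c$-length of the paths of $f^*$ from $s$. By (6), $f^*\le\mu$. Lemma 5(a) and concavity give

$$\Phi_{q^*}(c+y)\le\sum_sp_s\min\{1,\chi_s\}+11\delta.$$

Since $\langle c,f'\rangle\le\rho\zeta$, the repair flow described above shows that

$$\langle c,\sigma\rangle\le\sum_sa_s\chi_s+\rho\zeta\|a\|\le(1+\rho\zeta)\|a\|+\sum_sp_s(\chi_s-1)_+.$$

Put $U=\Phi_q(c+y)-\Phi_{q^*}(c+y)+\langle c,f^*\rangle+66\delta$. Combining the last two inequalities with Lemma 5 yields

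$$\|b\|\le U,\qquad\langle c,\mathbb E(\ell+\sigma)\rangle\le U+\rho\zeta\|b\|.$$

Sum over the phases and average over the iterations. By (6), the two terms $\langle c,f^*\rangle$ add up to at most $\zeta$. By (8) and the choice of $\delta$, the terms $U$ then contribute at most $\zeta+\zeta^2$. Hence $\|\bar B\|\le2\zeta=\xi^2$, and

$$\zeta\,\overline{\langle w,\mathbb EF\rangle}\le\zeta+\zeta^2+2\rho\zeta^2.$$

Now (7) gives $\bar F\le(1+\zeta+2\rho\zeta+3\delta)u\le(1+\xi)u$. ∎

*Lemma 7:* Let $\lambda\le2\lambda^*$. W.h.p., if TEST($\lambda$) accepts, then its output is feasible and has throughput at least $\lambda(1-\xi)/(1+30\rho\xi)$.

*Proof:* The nodes that are not kept have $\bar q$-mass at most $\|\bar B\|/\xi\le\xi$. This gives the throughput.

To verify (1), fix any weights $w'\ge0$ and put $W=\langle w',u\rangle$. Consider one phase, and write $d$ for distances under $w'$ in its network. Average the partial routings of Lemma 5(b) over the iterations. The result is a partial routing $X$ for $(p,\bar q)$ with load at most $\ell'=\overline{\mathbb E\ell}$. Its source deficits $a'=\overline{\mathbb Ea}$ satisfy $\|a'\|\le\xi^2$, and its deficit at a kept node $k$ is at most $\xi\bar q_k$. The flow $\sigma'=\overline{\mathbb E\sigma}$ has supplies $a'$ and demands $\|a'\|p$.

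By (6), averaging over $o\sim q^*$ shows that some node $o$ has

$$\Gamma:=\sum_sp_s\big(d(s,o)+d(o,s)\big)\le4\rho W/v.$$

Let $Q=\sum_{s,k}X_{sk}d(s,k)\le\langle w',\ell'\rangle$. Bounding the distance of each unrouted unit by a detour through $o$ gives

$$\sum_{k\text{ kept}}\sum_sp_s\bar q_kd(s,k)\le Q+\sum_sa'_sd(s,o)+\xi\sum_{k\text{ kept}}\bar q_kd(o,k). \tag{9}$$

By following the paths of $\sigma'$, we see that the second term is at most $\langle w',\sigma'\rangle+\xi^2\Gamma$. A kept node receives at least $(1-\xi)\bar q_k$ in $X$, so the third term is at most

$$\frac{\xi}{1-\xi}\sum_{s,k}X_{sk}\big(d(o,s)+d(s,k)\big)\le2\xi(\Gamma+Q).$$

The right side of (9) is thus at most $(1+2\xi)\langle w',\ell'+\sigma'\rangle+3\xi\Gamma$.

Multiply by $v$ and add the two phases. Acceptance and (7) give $\overline{\mathbb EF}\le(1+2\xi)u$, so the total is at most

$$(1+2\xi)^2W+24\rho\xi W\le(1+30\rho\xi)W.$$

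Dividing by $1+30\rho\xi$ gives (1) for the returned $\alpha$. The events we used do not depend on $w'$, so (1) holds for all $w'$ simultaneously. ∎

*Proof of Theorem 1:* The case $\rho/\epsilon>m$ is covered by [1]. If $\lambda^*>0$, reversibility places all terminals in the strongly connected component of any node with $\alpha^*_k>0$. So the output 0 in the second line of the algorithm is correct.

Otherwise, using one terminal as the only intermediate node shows that the first guess is at most $\lambda^*$. Also $\lambda^*\le\sum_eu_e$, since each unit of throughput puts at least one unit of flow on some link.

The choice of $\xi$ ensures that

$$\frac{(1+\xi)(1+30\rho\xi)}{1-\xi}\le1+\epsilon<2. \tag{10}$$

By Lemma 7 and (10), the guess following an accepted guess is at most $2\lambda^*$. By induction the lemma applies to every guess, and there are $O(\xi^{-1}\log m)$ guesses. By Lemma 6, the first guess is accepted and the rejected guess exceeds $\lambda^*$. The last accepted guess therefore exceeds $\lambda^*/(1+\xi)$, and Lemma 7 with (10) gives the theorem. Only $m^{O(1)}$ high-probability events were used, so a union bound applies. ∎

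*Proof of Theorem 2:* If $\rho/\epsilon>m$, the algorithm of [1] takes time $(\rho/\epsilon)^{O(1)}$. Otherwise all parameters are $m^{O(1)}$.

One call of PRODUCT draws $2N$ sink jobs per round, for the pass and for the forests. Each needs at most $H$ flow computations and $O(H)$ shortest path computations. The values $\mathrm{cost}(s)$ take linear time in reverse topological order. There are $O(HN)$ other jobs. Exits at the same node can be merged, so every flow problem has $O(m\log m)$ links. Storing the states and forests, and using Lemma 2, takes $m^{3/2}(\delta^{-1}\log m)^{O(1)}$ operations w.h.p.

Thus a call solves $O(H^2N)=\sqrt m\,(\delta^{-1}\log m)^{O(1)}$ flow problems. The algorithm makes $O(T\xi^{-1}\log m)=(\rho\epsilon^{-1}\log m)^{O(1)}$ calls. Each is followed by one repair flow and one shortest path computation.

It remains to make the flow data integral. We round three kinds of quantities.

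- Round each guess down to a multiple of $\xi$ times the first guess. Consecutive guesses then have ratio between $1+\xi/2$ and $1+\xi$.
- Round $c$ up to multiples of $\delta/n$. This changes $\Phi_q$ and the bound on the repair cost by $O(\delta)$.
- In each iteration, and in $\bar q$, use a distribution with a common denominator $m^{O(1)}$ that is within $\delta$ of $q$ in $\ell_1$. This adds $O(\delta)$ to (8).

These errors are absorbed by the constant in the choice of $\delta$. Within a pass, all supplies and capacities are now multiples of one unit $m^{-O(1)}$. Taking integral optimal flows preserves this for the residual price intervals, measured in units of job flow. The costs also have a common denominator $m^{O(1)}$. Hence [18] solves each flow problem in time $m^{1+o(1)}$. ∎

### B. Instances Without Symmetry

The Hitting Set problem gives two lists $\mathcal A,\mathcal B$ of $k$ subsets of a universe of size $c\log k$. It asks whether some set in $\mathcal A$ meets every set in $\mathcal B$. The conjecture of Abboud, Vassilevska Williams and Wang [20] says that there is no $\gamma>0$ such that, for every $c$, the problem can be solved in time $O(k^{2-\gamma})$. The reduction below is a direct adaptation of their three-layer graph.

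*Proof of Theorem 3:* Let $k\ge2$, and delete the elements that belong to no set of $\mathcal A$. If a set of $\mathcal B$ is now empty, the answer is no.

Create a node for each set and each element, and two more nodes $t_1,t_2$. Add unit-capacity links from each set of $\mathcal B$ to its elements, from each element to the sets of $\mathcal A$ containing it, and from each set of $\mathcal A$ to $t_1$ and $t_2$. Give the nodes of $\mathcal B$ ingress bound 2, and give $t_1,t_2$ egress bound $k$. All other bounds are 0.

Now $\lambda^*>0$ exactly when some node is reachable from all of $\mathcal B$ and reaches both $t_1$ and $t_2$. Such a node is either a set of $\mathcal A$ meeting every set of $\mathcal B$, or an element common to all sets of $\mathcal B$. In the second case, any set of $\mathcal A$ containing that element also qualifies. The network has $O(ck\log k)$ links, so an $O(m^{2-\gamma})$-time test would refute the conjecture. ∎

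## References

[1] M. Kodialam, T. V. Lakshman, J. B. Orlin, and S. Sengupta, "Oblivious routing of highly variable traffic in service overlays and IP backbones," *IEEE/ACM Trans. Netw.*, vol. 17, no. 2, pp. 459–472, 2009.

[2] L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs," arXiv:2503.24373.

[3] V. Kolmogorov, "Multiplicative weights for mixed block constraints and maximum multicommodity flow," arXiv:2611.01920.

[4] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, vol. 11, pp. 350–361, 1982.

[5] M. Kodialam, T. V. Lakshman, and S. Sengupta, "Efficient and robust routing of highly variable traffic," in *Proc. HotNets-III*, 2004.

[6] R. Zhang-Shen and N. McKeown, "Designing a predictable Internet backbone network," in *Proc. HotNets-III*, 2004.

[7] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," in *Proc. FOCS*, 1998.

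[8] A. Mądry, "Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms," in *Proc. STOC*, 2010.

[9] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in *Proc. STOC*, 2017.

[10] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak, "Low-step multi-commodity flow emulators," arXiv:2406.14384.

[11] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, 1997.

[12] S. Plotkin, D. Shmoys, and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Math. Oper. Res.*, vol. 20, 1995.

[13] R. Geisberger, P. Sanders, and D. Schultes, "Better approximation of betweenness centrality," in *Proc. ALENEX*, 2008.

[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

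[15] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, vol. 14, 1995.

[16] J. Chen, R. Rajaraman, and R. Sundaram, "Meet and merge: Approximation algorithms for confluent flows," in *Proc. STOC*, 2003.

[17] P. Indyk, "Sublinear time algorithms for metric space problems," in *Proc. STOC*, 1999.

[18] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," in *Proc. FOCS*, 2023, arXiv:2309.16629.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[20] A. Abboud, V. Vassilevska Williams, and J. Wang, "Approximation and fixed parameter subquadratic algorithms for radius and diameter," arXiv:1506.01799.
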